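# Numbering the Clusters in Quadratic Placement: A Sharp Bound of Half the Network Size on the Loss From Hierarchy

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the multicluster placement model of Huang, Yang, Meng, Chen, and Ren, each cluster minimizes the cost of its links to the leaders and to the clusters with smaller numbers. The resulting Nash equilibrium can cost arbitrarily many times more than the best joint placement. This article asks how much of that loss can be removed by renumbering the clusters. For quadratic link costs, every weighted network of $N$ leaders and clusters, in which each cluster has a path to a leader, admits a numbering whose equilibrium costs at most $N/2$ times the optimum. One numbering works for all leader positions. With $n_0\ge2$ leaders and $\varrho$ clusters, the worst-case factor is $(\varrho+\min\{n_0,\varrho\})/2$ when this number is an integer, and is at most $1/2$ below it otherwise. The proof is constructive and combines effective resistances with a fast-marching sweep. For two leaders and link cost $r^p$, $p>1$, the worst-case factor is exactly $\lfloor N/2\rfloor^{p-1}$.**

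***Index Terms*—Effective resistance, multicluster system, Nash equilibrium (NE), nonlinear placement, price of anarchy.**

## I. Introduction

PLACEMENT problems ask for the positions of the free nodes of a network that minimize the total cost of its links [1, Sec. 8.7]. With quadratic costs, the solution puts every free node at the weighted average of all its neighbors. Each position therefore depends on the whole network.

Huang *et al.* [2] introduced a hierarchical version for clusters of agents that follow moving leaders. The clusters are numbered, and a cluster takes into account only the leaders and the clusters numbered before it. This triangular structure underlies their distributed controller and its cluster-by-cluster convergence analysis. It also changes the solution. The objectives of the clusters add up to the classical total cost, but no cluster allows for its effect on later ones. The numbering is taken as given in [2]. When the links represent wires or transport routes, however, the designer is free to choose it. *How close to the optimum can the hierarchy be brought by this choice alone?*

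The closest work on efficiency concerns opinion formation. Bindel, Kleinberg, and Oren [3] showed that averaging loses at most a factor $9/8$ in their undirected model and that no constant bound holds on directed graphs. Bounds for special classes of directed graphs appear in [3] and [4]. In those works the directions of influence are prescribed. The closest general approximation result comes from volume sampling [5]. Applied to $\varrho$ clusters, it gives a random forest such that moving each cluster to the leader of its tree costs at most $\varrho+1$ times the optimum in expectation. A numbering cannot in general reproduce such a placement, since a cluster must respond to all its earlier neighbors.

We answer the question in two stages. A sweep first converts each probability vector on the leaders into a numbering. We then construct a bounded function of that vector which can be increased whenever the numbering is inefficient for some leader positions.

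The contributions are as follows. Throughout, each cluster is assumed to have a path to a leader.

1) For quadratic costs, some numbering loses at most a factor $N/2$, where $N$ counts the leaders and the clusters. Unlike the bound from [5], this bound is deterministic, concerns the equilibrium itself, and holds for all leader positions at once. We know of no earlier bound for the best numbering.
2) For quadratic costs, the worst case over networks with $n_0$ leaders and $\varrho$ clusters is found exactly if $N$ is even or $n_0\ge\varrho$, and to within $1/2$ otherwise. The extremal networks adapt edge weights that Nesterenko [6] found for a problem on spanning trees.
3) For two leaders, the worst case is found exactly for all $N$ and all costs $r^p$ with $p>1$. This includes the quartic cost mentioned in [2, Remark 4].

Section II collects the graph-theoretic tools, and Section III states the problem. The results are proved in Section IV and illustrated in Section V. Section VI lists the remaining questions.

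## II. Preliminaries

### A. Notation

The Euclidean norm is $\|\cdot\|$, the all-ones vector is $\mathbf 1$, and $e_v$ is a coordinate vector. Write $r_+=\max\{r,0\}$. Inequalities between vectors hold entrywise. The restriction of a vector $x$ to an index set $B$ is $x_B$.

### B. Graph Theory

Consider an undirected graph on $V=B\cup F$. The set $B$ contains $n_0\ge2$ leaders, the disjoint set $F$ contains $\varrho\ge1$ clusters, and $N=n_0+\varrho$. The weights satisfy $w_{uv}=w_{vu}\ge0$, and a link is a pair of distinct nodes with positive weight. No link joins two leaders. Let $w(X,Y)=\sum_{u\in X,v\in Y}w_{uv}$, and let $w_{\min}$ and $w_{\max}$ be the smallest and largest link weights. With $\lambda=Nw_{\max}$, the Laplacian $L$ has no eigenvalue above $\lambda$, so

$$\|Lx\|^2\le\lambda\,x^{\mathrm T}Lx. \tag{1}$$

Suppose for the rest of this section that the graph is connected. Its Kron reduction $\Lambda$ [7] is the symmetric matrix defined by

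$$b^{\mathrm T}\Lambda b=\min\{x^{\mathrm T}Lx:\ x_B=b\}.$$

The kernel of $\Lambda$ consists of the constant vectors. If $Lx$ vanishes on $F$, then $x$ attains this minimum for $b=x_B$, and $\Lambda b=(Lx)_B$.

Let $R_{va}=(e_v-e_a)^{\mathrm T}L^{\dagger}(e_v-e_a)$ be the effective resistance between $v$ and $a$, where $L^\dagger$ is the pseudoinverse. Comparison with a path gives $0\le R_{va}\le N/w_{\min}$. Denote the $V\times B$ matrix of these resistances by $R$, and its $B\times B$ block by $R_B$. Define

$$\eta_v=\max_{a\in B}\sum_{u\in V}w_{uv}(R_{va}-R_{ua})_+,\qquad \Gamma=\frac12\sum_{v\in V}\eta_v. \tag{2}$$

*Lemma 1:* For a connected graph, the following statements hold.

1) If $\xi\in\mathbb R^B$, $\mathbf 1^{\mathrm T}\xi=0$, and $b=R_B\xi$, then
$$\Lambda b=-2\xi,\qquad 4\|\xi\|^2\le\lambda\,b^{\mathrm T}\Lambda b. \tag{3}$$
2) $0\le\eta_v\le1$ for every $v\in V$, and $1\le\Gamma\le N/2$.

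*Proof:* Extend $\xi$ by zero on $F$. By the definition of $R$, the vector $R\xi$ differs from $-2L^\dagger\xi$ by a constant. Hence $LR\xi=-2\xi$, which vanishes on $F$. This gives the identity in (3), and (1) with $x=R\xi$ gives the inequality.

Fix a leader $a$. For $v\in V$, let $f^v$ solve $Lf^v=e_v-e_a$ with $f^v_a=0$. Then $f^v_v=R_{va}$ and $f^v_u=f^u_v$. By the maximum principle, $f^v$ is largest at $v$. Therefore $f^v_u\le\min\{R_{va},R_{ua}\}$, and

$$\sum_u w_{uv}(R_{va}-R_{ua})_+\le\sum_u w_{uv}(f^v_v-f^v_u)=(Lf^v)_v\le1.$$

Thus $\eta_v\le1$ and $\Gamma\le N/2$.

Finally, take another leader $a'$. We have $\eta_v\ge(LRe_a)_v$ for all $v$. The identity $LR\xi=-2\xi$ also gives $\eta_a\ge(LRe_{a'})_a=(LRe_a)_a+2$. Since the entries of $LRe_a$ sum to zero, $2\Gamma\ge2$. ■

## III. Cluster Numbering Problem

The formation constraints in [2] determine every agent's position from the center of its cluster, so only the centers matter here. Let $z_v\in\mathbb R^m$ be the position of node $v$, and let $z_B=b$ be the leader positions. For $p>1$, the total cost and its optimal value are

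$$E_p(z)=\sum_{\{u,v\}}w_{uv}\|z_u-z_v\|^p,\qquad E_p^*(b)=\min_{z_B=b}E_p(z).$$

A *numbering* $\pi$ is a linear order on $F$. Let $P_\pi(v)$ consist of the leaders and the clusters before $v$. Call $\pi$ *admissible* if $w(v,P_\pi(v))>0$ for each cluster $v$. In that case, strict convexity shows that

$$z^\pi_v=\arg\min_{y\in\mathbb R^m}\sum_{u\in P_\pi(v)}w_{uv}\|y-z^\pi_u\|^p,\qquad z_B^\pi=b \tag{4}$$

defines a unique NE $z^\pi(b)$. For $p=2$, (4) is problem (3a) of [2]. Each link occurs in the objective of exactly one cluster, so the objectives in (4) sum to $E_p(z^\pi(b))$.

The *price* $\kappa_p(\pi)$ is the least $\kappa\ge1$ such that

$$E_p(z^\pi(b))\le\kappa E_p^*(b)\qquad\text{for all }b.$$

Uniformity in $b$ is needed because the leaders move while the numbering stays fixed.

*Assumption 1:* Every cluster is joined to some leader by a path.

This assumption is equivalent to the existence of an admissible numbering.

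*Cluster Numbering Problem:* Find an admissible numbering of small price, and determine

$$\kappa_p^*(n_0,\varrho)=\sup_w\ \min_{\pi\text{ admissible}}\kappa_p(\pi),$$

where $w$ ranges over all weights satisfying Assumption 1.

*Remark 1:* In [2, Remark 2], the case of one agent per cluster is identified with the problem in [1]. The two problems have different solutions, and the difference can be large. Take the path leader–$u$–$v$–leader with weights $1,\Omega,\Omega$, and let $p=2$. Numbering $u$ first has price $1+\Omega/2$. Numbering $v$ first has price $1+1/(\Omega+1)$.

*Remark 2:* Assumption 3 of [2] asks for two positive weights per cluster, to exclude clusters that merely copy a neighbor. Admissibility asks for one. Remark 5 shows that the worst case does not rely on this relaxation.

*Lemma 2:* Let the graph be connected, let $p=2$, and let $\pi$ be admissible. In each coordinate, $z^\pi(b)=Q_\pi b$, where $Q_\pi$ is a nonnegative $V\times B$ matrix with $Q_\pi\mathbf 1=\mathbf 1$ whose $B\times B$ block is the identity. With $M_\pi=Q_\pi^{\mathrm T}LQ_\pi$,

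$$\kappa_2(\pi)=\max_{b\in\mathbb R^B\text{ nonconstant}}\frac{b^{\mathrm T}M_\pi b}{b^{\mathrm T}\Lambda b}. \tag{5}$$

*Proof:* For $p=2$, (4) places each cluster at the weighted average of its predecessors. Induction along $\pi$ gives $Q_\pi$. Both costs are sums over the $m$ coordinates, and in one coordinate they equal $b^{\mathrm T}M_\pi b$ and $b^{\mathrm T}\Lambda b$. The first form dominates the second, and both are unchanged when a constant is added to $b$. ■

## IV. Main Results

In Sections IV-A and IV-B, the graph is connected and $p=2$.

### A. Numberings Generated by a Sweep

Let $\Delta=\{\mu\in\mathbb R^B:\mu\ge0,\ \mathbf 1^{\mathrm T}\mu=1\}$. Given $\mu\in\Delta$, the following sweep assigns a scalar label $T_v$ to every node.

Start with $S=B$ and $T_B=R_B\mu$. Each cluster $v\notin S$ with $w(v,S)>0$ has the candidate label

$$t_v=\frac{\eta_v+\sum_{u\in S}w_{uv}T_u}{w(v,S)}. \tag{6}$$

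Select a cluster with the smallest candidate, breaking ties by a fixed rule. Give it the next number, set $T_v=t_v$, and add it to $S$. Repeat until $S=V$. The output is an admissible numbering $\pi(\mu)$ and a vector $T(\mu)\in\mathbb R^V$.

*Remark 3:* The sweep is a variant of fast marching [8] for the graph eikonal equation of exponent one studied by Calder and Ettehad [9]. Here a link to a leader is counted even if that leader has a larger label, because in (4) every cluster responds to all its leaders. The labels are auxiliary variables and do not depend on the leader positions.

*Lemma 3:* Let $\mu,\mu'\in\Delta$, $\pi=\pi(\mu)$, and $T=T(\mu)$. Then:

1) $0\le R\mu\le T\le(2N/w_{\min})\mathbf 1$;
2) $LT\le\eta$ at every node, including the leaders;
3) $T(\mu')\le T+Q_\pi R_B(\mu'-\mu)$.

*Proof:* When a cluster $u$ is selected, every other candidate is at least $T_u$. The update replaces such a candidate by a convex combination of its old value and $T_u$. A new candidate equals $T_u+\eta_v/w_{uv}\ge T_u$. Hence the labels of the clusters are nondecreasing along $\pi$.

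For $Y\in\mathbb R^V$ and $v\in F$, put

$$(D_\pi Y)_v=\sum_{u\in P_\pi(v)}w_{uv}(Y_v-Y_u).$$

Equation (6) and the monotonicity of the labels give

$$\eta_v=(D_\pi T)_v=\sum_{a\in B}w_{av}(T_v-T_a)+\sum_{u\in F}w_{uv}(T_v-T_u)_+. \tag{7}$$

Induction along $\pi$ gives the comparison rule

$$Y_B=Y'_B\ \text{ and }\ D_\pi Y\le D_\pi Y'\quad\Longrightarrow\quad Y\le Y'. \tag{8}$$

Let $r=R\mu$. By (2) and convexity of the positive part,

$$\sum_{u}w_{uv}(r_v-r_u)_+\le\eta_v\qquad\text{for all }v\in V. \tag{9}$$

Thus $D_\pi r\le D_\pi T$. As $r_B=T_B$, (8) gives $r\le T$. The leader labels are at most $N/w_{\min}$, and each step of the sweep raises the largest label by at most $1/w_{\min}$. This proves 1).

At a cluster, 2) follows from (7). At a leader $a$, we have $T_a=r_a$ and $T\ge r$, so $(LT)_a\le(Lr)_a\le\eta_a$ by (9).

Let $T'=T(\mu')$. The last expression in (7), evaluated at $T'$, equals $\eta_v$ and is at least $(D_\pi T')_v$. Since $D_\pi Q_\pi=0$, the vector $Y'=T+Q_\pi R_B(\mu'-\mu)$ satisfies $(D_\pi Y')_v=\eta_v$. It agrees with $T'$ on $B$, so (8) proves 3). ■

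### B. Numbering Algorithm

Fix $\varepsilon\in(0,1]$, and set

$$K=\Gamma+\frac{N\varepsilon}{2},\qquad\delta=\frac{\varepsilon}{4K}.$$

Lemma 1 gives $1\le K\le N$. For $\mu\in\Delta$, with $T=T(\mu)$ and $\pi=\pi(\mu)$, define

$$W(\mu)=\frac12T^{\mathrm T}LT-(\eta+\varepsilon\mathbf 1)^{\mathrm T}T+K\mu^{\mathrm T}R_B\mu, \tag{10}$$

$$g=\eta+\varepsilon\mathbf 1-LT,\qquad \mu^+=\frac1{2K}Q_\pi^{\mathrm T}g.$$

The function $W$ plays the role of a Lyapunov function. While the numbering stays fixed, its second derivative with respect to the leader labels is $M_\pi-K\Lambda$. The next lemma shows that, for small steps, a change of numbering can only add to the increment of $W$.

*Lemma 4:* For every $\mu\in\Delta$, we have $\mu^+\in\Delta$, $\mu^+\ge2\delta\mathbf 1$, and

$$-4KN/w_{\min}\le W(\mu)\le KN/w_{\min}. \tag{11}$$

If $\mu+\xi\in\Delta$ and $b=R_B\xi$, then

$$W(\mu+\xi)-W(\mu)\ge2K(\mu-\mu^+)^{\mathrm T}b-\frac K2b^{\mathrm T}\Lambda b. \tag{12}$$

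If in addition $\|LQ_\pi b\|\le\varepsilon$, then

$$W(\mu+\xi)-W(\mu)\ge2K(\mu-\mu^+)^{\mathrm T}b+\frac12b^{\mathrm T}(M_\pi-K\Lambda)b. \tag{13}$$

*Proof:* Lemma 3 gives $g\ge\varepsilon\mathbf 1$, and $\mathbf 1^{\mathrm T}g=2K$ because $\mathbf 1^{\mathrm T}L=0$. By Lemma 2, the entries of $\mu^+$ sum to one, and $\mu_a^+\ge g_a/(2K)\ge2\delta$.

Since $T\ge0$ and $LT\le\eta$, we have $0\le T^{\mathrm T}LT\le\eta^{\mathrm T}T$. The sum of the first two terms of (10) therefore lies between $-2K\max_vT_v$ and $0$. The third term lies between $0$ and $KN/w_{\min}$. Lemma 3 now gives (11).

Put $z=Q_\pi b$. By Lemma 3, $T(\mu+\xi)=T+z-s$ for some $s\ge0$. The sum of the first two terms of (10) changes by

$$-g^{\mathrm T}(z-s)+\frac12(z-s)^{\mathrm T}L(z-s).$$

The third term changes by $2K\mu^{\mathrm T}b+K\xi^{\mathrm T}b$. Here $g^{\mathrm T}z=2K(\mu^+)^{\mathrm T}b$, and $\xi^{\mathrm T}b=-\frac12b^{\mathrm T}\Lambda b$ by (3). Hence the left side of (12) exceeds the right side by

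$$g^{\mathrm T}s+\frac12(z-s)^{\mathrm T}L(z-s)=\frac12b^{\mathrm T}M_\pi b+(g-Lz)^{\mathrm T}s+\frac12s^{\mathrm T}Ls.$$

The left side of this identity is nonnegative, which proves (12). If $\|Lz\|\le\varepsilon$, then $g-Lz\ge0$, and the right side is at least $\frac12b^{\mathrm T}M_\pi b$. This proves (13). ■

The algorithm starts from any $\mu\in\Delta$.

*Step 1:* Run the sweep, and compute $\kappa_2(\pi)$ for $\pi=\pi(\mu)$ from (5). If $\kappa_2(\pi)\le K+\varepsilon$, return $\pi$.

*Step 2:* If some entry of $\mu$ is less than $\delta$, replace $\mu$ by $\mu^+$ and go to Step 1.

*Step 3:* Otherwise, take a maximizer $\bar b$ in (5), with scale and sign chosen so that

$$\bar b^{\mathrm T}M_\pi\bar b=4\delta^2/\lambda,\qquad(\mu-\mu^+)^{\mathrm T}\bar b\ge0. \tag{14}$$

Replace $\mu$ by $\mu-\frac12\Lambda\bar b$ and go to Step 1.

*Theorem 1:* Let the graph be connected and $p=2$. For each $\varepsilon\in(0,1]$, the algorithm stops after at most $80N^6\varepsilon^{-3}w_{\max}/w_{\min}$ updates and returns an admissible numbering of price at most $\Gamma+N\varepsilon$. Moreover, there is an admissible numbering $\pi$ such that

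$$E_2(z^\pi(b))\le\Gamma E_2^*(b)\le\frac N2E_2^*(b) \tag{15}$$

for all leader positions $b$, in every dimension $m$.

*Proof:* We show that each update keeps $\mu$ in $\Delta$ and raises $W$ by at least $\varepsilon\delta^2/(K\lambda)$.

In Step 2, the new vector $\mu^+$ belongs to $\Delta$. The increment $\xi=\mu^+-\mu$ has an entry larger than $\delta$. With $b=R_B\xi$, (12) and (3) give

$$W(\mu^+)-W(\mu)\ge-2K\xi^{\mathrm T}b-\frac K2b^{\mathrm T}\Lambda b=\frac K2b^{\mathrm T}\Lambda b\ge\frac{2K\delta^2}{\lambda}\ge\frac{\varepsilon\delta^2}{K\lambda}.$$

In Step 3, the entries of $\xi=-\frac12\Lambda\bar b$ sum to zero. By (3), $b=R_B\xi$ satisfies $\Lambda b=\Lambda\bar b$, so $b-\bar b$ is constant. Thus $b$ also maximizes (5) and satisfies (14). It follows that

$$4\|\xi\|^2\le\lambda b^{\mathrm T}\Lambda b\le\lambda b^{\mathrm T}M_\pi b=4\delta^2.$$

Since $\mu\ge\delta\mathbf 1$, we have $\mu+\xi\in\Delta$. By (1), $\|LQ_\pi b\|\le2\delta\le\varepsilon$, so (13) applies. Using $\kappa_2(\pi)>K+\varepsilon$ and $\varepsilon\le K$, we obtain

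$$W(\mu+\xi)-W(\mu)\ge\left(1-\frac K{\kappa_2(\pi)}\right)\frac{2\delta^2}\lambda\ge\frac{\varepsilon\delta^2}{K\lambda}.$$

By (11), the number of updates is at most

$$\frac{5KN}{w_{\min}}\cdot\frac{K\lambda}{\varepsilon\delta^2}=\frac{80K^4N^2w_{\max}}{\varepsilon^3w_{\min}}\le\frac{80N^6w_{\max}}{\varepsilon^3w_{\min}}.$$

The returned numbering has price at most $K+\varepsilon\le\Gamma+N\varepsilon$. As $\varepsilon$ is arbitrary and there are finitely many numberings, the smallest price is at most $\Gamma$. Lemma 1 completes the proof of (15). ■

*Remark 4:* The algorithm is centralized. It uses only the weights and is run once, before the agents move. Suppose a controller, such as the one proposed in [2], then achieves $z(t)-z^\pi(b(t))\to0$. Since $\sqrt{E_2}$ is a seminorm,

$$\limsup_{t\to\infty}\left(\sqrt{E_2(z(t))}-\sqrt{\kappa_2(\pi)E_2^*(b(t))}\right)\le0.$$

### C. Worst-Case Price for Quadratic Costs

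*Theorem 2:* Let $n_0\ge2$, $\varrho\ge1$, and $k=\min\{n_0,\varrho\}$. Then

$$\left\lfloor\frac{\varrho+k}2\right\rfloor\le\kappa_2^*(n_0,\varrho)\le\frac{\varrho+k}2.$$

In particular, $\kappa_2^*=\varrho$ if $n_0\ge\varrho$, and $\kappa_2^*=N/2$ if $n_0\le\varrho$ and $N$ is even.

*Proof:* First consider the upper bound. Connected components can be numbered separately, and a component with one leader has zero cost at every NE. Theorem 1 therefore gives price at most $N/2$ under Assumption 1.

To obtain the bound $\varrho$, merge leaders as in [3]. For each cluster $v$ with $w(v,B)>0$, replace its links to $B$ by one link of weight $w(v,B)$ to a new private leader at $\sum_aw_{av}b_a/w(v,B)$. Discard the old leaders. Admissibility and the NE are unchanged, and $E_2$ decreases by a nonnegative amount that does not depend on the cluster positions. Hence any price bound for the new network holds for the old one. The new network has at most $2\varrho$ nodes, which gives the bound $\varrho$.

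Second, consider the lower bound, which is trivial for $\varrho=1$. Let $k\ge2$ and $\ell=\lfloor(\varrho+k)/2\rfloor$. Since $\ell\ge k$, there are positive integers $\ell_1,\dots,\ell_k$ with sum $\ell$.

For $i=1,\dots,k$, attach to leader $i$ a path of $2\ell_i-1$ clusters, called leg $i$. Its links are alternately light and heavy, beginning and ending with a light link. Heavy links have weight $\Omega$. Light links have weight $\ell_i(\ell-\ell_i)$, which is the weighting of [6] for parallel paths. Join the last clusters of the legs pairwise by heavy links, and call this set the hub.

The construction uses $2\ell-k\in\{\varrho-1,\varrho\}$ clusters. Link a surplus cluster to leader 1 only, and leave surplus leaders isolated. These nodes contribute no cost.

Fix an admissible numbering, and let $j$ be the leg containing the first hub cluster to be numbered. Place the leaders on a line at

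$$b_j=0,\qquad b_i=\frac1{\ell-\ell_i}\quad(i\ne j).$$

Let $\Omega\to\infty$ and follow the numbering. A cluster with no earlier heavy neighbor copies its unique light neighbor. Any other cluster tends to the common limit of its earlier heavy neighbors. By induction, the clusters of leg $i$ that precede the first hub cluster tend to $b_i$. Consequently, the hub tends to $b_j$, every node of leg $i$ tends to $b_i$ or $b_j$, and the ends of each heavy link have the same limit.

Each leg $i\ne j$ thus contains a light link whose length tends to $b_i$. Therefore

$$\liminf_{\Omega\to\infty}E_2(z^\pi(b))\ge\Sigma:=\sum_{i\ne j}\frac{\ell_i}{\ell-\ell_i}.$$

For comparison, put the hub at $1/\ell$, give all heavy links length zero, and give the light links of each leg equal length. This shows that

$$E_2^*(b)\le\sum_{i=1}^k(\ell-\ell_i)\left(b_i-\frac1\ell\right)^2=\sum_{i\ne j}\frac1{\ell-\ell_i}-\frac{k-1}\ell=\frac\Sigma\ell.$$

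Hence $\liminf_{\Omega\to\infty}\kappa_2(\pi)\ge\ell$. The set of admissible numberings is finite and independent of $\Omega$, so $\kappa_2^*\ge\ell$. ■

*Remark 5:* Theorem 2 remains true for the class of networks in which each cluster is linked to at least two leaders. In that class, every numbering meets the weight condition of [2, Assumption 3]. To see this, give each cluster of leg $i$ an additional weight $\Omega^{-1}$ to leader $i$ and a weight $\Omega^{-2}$ to another leader, counting a surplus cluster with leg 1. A cluster with no earlier light or heavy neighbor then tends to $b_i$. The added links have vanishing cost, and the rest of the proof is unchanged.

### D. Power Costs With Two Leaders

For two leaders, a direct argument removes the parity gap and covers every $p>1$. Its main step is that some numbering does at least as well as any cut, even if one cluster is allowed to sit between the two sides.

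*Lemma 5:* Let $p>1$, let the graph be connected, and let its only leaders be at $0$ and $1$ on the real line. Suppose $y\in[0,1]^V$ agrees with the leaders and takes values in $\{0,1\}$ except possibly at one cluster $c$. Then some admissible numbering satisfies $E_p(z^\pi)\le E_p(y)$.

*Proof:* Let $S$ and $U$ be the sets of nodes other than $c$ at which $y$ equals $0$ and $1$, respectively. Put $\alpha=w(c,S)$ and $\beta=w(c,U)$. By reflection, assume $\alpha\le\beta$. The function $\alpha\theta^p+\beta(1-\theta)^p$ on $[0,1]$ is minimized at a point $\theta\ge1/2$ with $\alpha\theta^{p-1}=\beta(1-\theta)^{p-1}$. Its minimum is $\varphi=\alpha\theta^{p-1}$, and

$$E_p(y)\ge w(S,U)+\varphi.$$

Call an unnumbered cluster available if it is linked to a leader or a numbered cluster. Its response is the position that (4) would give it if it were numbered next. Number the clusters in two phases.

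1) While a cluster of $S$ is available, number one such cluster with the lowest response. Let $S'$ consist of these clusters and the leader at $0$.
2) Number all remaining clusters, always choosing an available one with the highest response.

The numbering is admissible, and all positions $z=z^\pi$ lie in $[0,1]$. Placing a cluster $u$ moves an existing response toward $z_u$, never beyond it, and any new response equals $z_u$. Hence the positions are nondecreasing in the first phase and nonincreasing in the second.

Let $\psi(r)=\operatorname{sgn}(r)|r|^{p-1}$. The optimality condition in (4) is $\sum_{u\in P_\pi(v)}w_{uv}\psi(z_v-z_u)=0$. For every real $t$, the cost of cluster $v$ can therefore be written as

$$C_v=\sum_{u\in P_\pi(v)}w_{uv}\psi(z_v-z_u)(t-z_u).$$

In the first phase, take $t=0$. Only the leader at $1$ can contribute a positive term, so $C_v$ is at most the weight from $v$ to that leader. In the second phase, take $t=1$. Only nodes of $S'$ can contribute positive terms, so

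$$C_v\le z_v^{p-1}w(v,S'). \tag{16}$$

The clusters of $S\setminus S'$ have no links to $S'$, since the first phase ended without them. Summing gives $\sum_{v\ne c}C_v\le w(S,U)$.

It remains to show that $C_c\le\varphi$. If $z_c\le\theta$, this follows from (16). If $z_c>\theta$, the predecessors of $c$ in $U$ lie in $[\theta,1]$. Its predecessors in $S$ are within distance $\theta$ of the point $\theta$, because $\theta\ge1/2$. Moving $c$ to $\theta$ would therefore cost it at most $\alpha\theta^p+\beta(1-\theta)^p=\varphi$. Since $z_c$ is its best response, $C_c\le\varphi$. ■

*Theorem 3:* For two leaders, any $\varrho\ge1$, any $p>1$, and any dimension $m$,

$$\kappa_p^*(2,\varrho)=\lfloor N/2\rfloor^{p-1},\qquad N=\varrho+2.$$

*Proof:* If the leaders coincide or belong to different components, every NE has zero cost. Otherwise the graph is connected. Projection onto the segment between the leaders increases no distance, so the NE and an optimal placement $x$ lie on this segment. By scaling, it suffices to treat leaders at $0$ and $1$.

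Sort the entries of $x$ as $0=s_0\le\dots\le s_{N-1}=1$, and put $s_N=1$. With $\ell=\lfloor N/2\rfloor$, the intervals $I_j=[s_{2j-2},s_{2j}]$, $j=1,\dots,\ell$, cover $[0,1]$. Each has at most one node in its interior.

Discard the intervals of length zero. For each remaining $j$, obtain $y^j$ by projecting the entries of $x$ onto $I_j$ and rescaling $I_j$ to $[0,1]$. Then $|x_u-x_v|=\sum_j|I_j|\,|y_u^j-y_v^j|$. Since $\sum_j|I_j|=1$,

$$E_p(x)\ge\sum_j|I_j|^pE_p(y^j)\ge\ell^{1-p}\min_jE_p(y^j).$$

Lemma 5 applies to every $y^j$, which proves the upper bound.

The lower bound is trivial for $\ell=1$. For $\ell\ge2$, join the leaders by a path with $2\ell$ nodes in all and weights $1,\Omega,1,\dots,\Omega,1$. Link a surplus cluster to one leader only. In any admissible numbering, the first member of a heavy pair copies its light neighbor, and the distance between the two members tends to zero as $\Omega\to\infty$. All positions therefore tend to $0$ or $1$, and the cost of some light link tends to $1$. Spacing the pairs equally costs $\ell^{1-p}$. There are finitely many numberings, so the result follows. ■

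## V. Examples

All examples use quadratic costs.

*Example 1:* In the network of [2, Sec. V], the leaders lie at distances $10,15,20,25$ along a rotating ray. The NE puts the four centers at $15,\ 20,\ 40/3,\ 85/6$, with total cost $2125/18\approx118.06$. The optimum puts them at $14.25,\ 20,\ 13.25,\ 13.75$, with cost $116.25$. The loss is small here, but it is not zero.

*Example 2:* Simple numbering rules can miss the bound of Theorem 1 by a factor of order $N$. Attach a path of $n$ links of weight $2$ to each of two leaders. Add $n$ further clusters, each linked with weight $1$ to the free ends of both paths, so that $N=3n+2$.

Consider choosing the next cluster by the smallest hop distance from the leaders, by the heaviest link to a leader or numbered cluster, or by the largest total weight of such links. Each rule finishes both paths first. With the leaders at unit distance, the NE costs $n/2$, while the optimum costs $1/(n+2/n)$. The price is $n^2/2+1$. Theorem 1 guarantees a numbering of price at most $3n/2+1$.

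*Example 3:* The bound $\Gamma$ can be far below $N/2$. Take the hypercube $\{0,1\}^d$ with unit weights and any $n_0$ pairwise nonadjacent leaders. By symmetry, $R_{va}$ depends only on the Hamming distance between $v$ and $a$, and $LRe_a=2(\mathbf 1/N-e_a)$.

Sum this identity over the nodes at distance at least $j\ge1$ from $a$. The resistance increments on the links between levels $j-1$ and $j$ are equal, and they add up to twice the fraction of these nodes. Summing over $j$ gives twice the mean distance:

$$\sum_{v}\sum_u w_{uv}(R_{va}-R_{ua})_+=d.$$

Thus some numbering has price at most $\Gamma\le(n_0/2)\log_2N$.

## VI. Conclusion

For quadratic costs, the unbounded loss caused by hierarchical placement can be reduced to a factor of at most $N/2$ by renumbering the clusters, provided each cluster has a path to a leader. The numbering depends only on the weights, and the factor cannot be lowered for any even $N\ge4$. With two leaders, the exact factor was obtained for every power cost with $p>1$.

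Three questions remain. When $N$ is odd and $3\le n_0<\varrho$, Theorem 2 leaves a gap of $1/2$. The bound on the number of updates in Theorem 1 depends on $w_{\max}/w_{\min}$, and we do not know whether a polynomial bound independent of this ratio can be achieved. Finally, we do not know whether a price of order $N^{p-1}$ is achievable for $p\ne2$ with three or more leaders.
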